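# MATRIX COMPLETION BEYOND RANK ONE: REFLEXIVE CLOSURES AND ARMENDARIZ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-rank completion by rank-one matrices has a min-max theorem and deterministic polynomial time algorithms, for every constant part. We study what happens when the indeterminates are tied together, so that a block of the matrix ranges over an arbitrary linear space $\mathcal S$.

First, over an infinite field, we show that restricting a block to a subspace $\mathcal S$ never lowers the maximum rank if and only if the original space lies in the reflexive closure of $\mathcal S$. We give a deterministic polynomial time algorithm that converts a completion from the closure into a completion from $\mathcal S$ without loss of rank. For example, $h\times h$ triangular blocks can always be made Toeplitz if the field has more than $h$ elements.

Second, over any field, we show that the min-max formula holds for $\mathcal S$, with the rest of the matrix allowed to contain other indeterminates, if and only if $\mathcal S$ satisfies the Armendariz condition from ring theory. For such spaces, which need not contain any matrix of rank one, we find a max-rank completion in deterministic polynomial time. Both algorithms require more than $m(m+1)$ field elements, where $m$ is the larger dimension of the matrices.

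**Key words.** matrix completion, min-max theorem, reflexive closure, Armendariz ring, noncommutative rank, network coding

**AMS subject classifications.** 15A83, 68W30, 90C27

## 1. Introduction.

The *max-rank matrix completion problem* asks for values of $x_1,\dots,x_n$ that maximize the rank of $B_0+x_1B_1+\cdots+x_nB_n$. Soma [22] has given deterministic polynomial time algorithms for two cases. In the first, each $B_i=u_iv_i^\top$ with $i\ge1$ has rank one. In the second, all the matrices are skew-symmetric and $B_1,\dots,B_n$ have rank two. For the first case he has also proved that the maximum rank equals

$$\min_{J\subseteq\{1,\dots,n\}}\operatorname{rank}\begin{bmatrix}0&[v_j:j\notin J]^\top\\ [u_j:j\in J]&B_0\end{bmatrix}.\tag{1.1}$$

These results are statements about a block of indeterminates that hold regardless of its surroundings. For instance, the rank-one case concerns $B_0+UXV$, where $X$ is a diagonal block and $B_0,U,V$ are arbitrary. In applications, the entries of a block are often tied together: a time-invariant encoder is a triangular Toeplitz matrix, and its main diagonal is a single indeterminate with a coefficient matrix of full rank. We therefore let $X$ range over a linear space of matrices and ask two questions.

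**Lossless restriction:** Given spaces $\mathcal S\subseteq\mathcal T$, when do $B_0+U\mathcal SV$ and $B_0+U\mathcal TV$ have the same maximum rank for all $B_0$, $U$ and $V$? Can a completion from $\mathcal T$ then be converted into one from $\mathcal S$?

**Scope of the min-max theorem:** For which spaces $\mathcal S$ does the analogue of (1.1) hold for all $B_0$, $U$ and $V$, where these may contain indeterminates of their own? Can a max-rank completion then be found?

### 1.1. Our Contribution.

Both questions turn out to be decided by $1\times1$ instances, that is, by the pairs of vectors $(u,v)$ with $u^\top\mathcal Sv=0$. Let $\mathbf F$ be the underlying field, and let $m$ be the larger dimension of the matrix to be completed.

First, we prove that over an infinite field a restriction is lossless exactly when $\mathcal T$ is contained in the *reflexive closure* $\overline{\mathcal S}$ (Theorem 3.4). The proof is constructive. If $|\mathbf F|>m(m+1)$, any matrix in $B_0+\overline{\mathcal S}$ can be converted, in deterministic polynomial time, into a matrix in $B_0+\mathcal S$ of at least the same rank (Theorem 3.3). No assumption on $\mathcal S$ is needed. This has the following consequences.

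- Over an infinite field, every space of $a\times b$ matrices has a lossless subspace of dimension at most $a+b-1$.
- Both algorithms of [22] extend to families of blocks whose generators have unbounded rank. These include $h\times h$ triangular Toeplitz blocks when $|\mathbf F|>h$, and a skew-symmetric family in characteristic zero.
- For multicast over $h$ time slots with a set $T$ of sinks, time-invariant linear codes are as powerful as arbitrary causal linear codes when $|\mathbf F|>h|T|$, even if the channels vary with time.

Second, we call $\mathcal S$ an *Armendariz space* if, for polynomial vectors, $u(t)^\top\mathcal Sv(t)=0$ forces the same equation for every pair of their coefficient vectors. Over any field, these are exactly the spaces for which the min-max formula for the generic rank holds in the above sense. They are also exactly the spaces for which the generic and noncommutative ranks of $\langle B_0,B_1\rangle+U\mathcal SV$ agree for all constant $B_0,B_1,U,V$ (Theorem 4.1). If $|\mathbf F|>m(m+1)$, a local search finds a max-rank completion, starting from any basis of an Armendariz space (Theorem 4.3). This class properly contains the class of spaces spanned by known or unknown rank-one matrices.

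Finally, we associate a space with each projective variety defined by quadrics, and show that it is Armendariz exactly when the variety receives no nonconstant map from the projective line over $\mathbf F$. Thus an elliptic curve gives a min-max theorem and a twisted cubic does not.

If the surroundings of the block are required to be free of indeterminates, the Armendariz condition remains sufficient for the min-max formula. We do not characterize that weaker property.

### 1.2. Related Works.

Lovász [17] proved (1.1) for $B_0=0$, and a formula of the same type for unconstrained blocks appears in the work of Anderson and Clements [1] on decentralized control. Deterministic algorithms were given for mixed matrices by Geelen [10] and by Harvey, Karger and Murota [12], and for rank-one coefficients by Ivanyos, Karpinski and Saxena [14]. The idea of a local search that improves a secondary quantity when it cannot improve the rank is due to Geelen [10].

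The closest algorithmic result is that of Ivanyos, Karpinski, Qiao and Santha [13]. Answering a question of Gurvits [11], they find a max-rank completion when $\mathcal S$ is spanned by unknown rank-one matrices and $|\mathbf F|>m$. Theorem 4.3, together with Remark 2.5, extends this result. The noncommutative rank [8] can be computed in deterministic polynomial time [9, 15]. However, those algorithms do not produce a matrix of maximum rank in the given space, even when the two ranks agree.

Reflexive closures come from operator theory; see Azoff [4]. Davidson, Marcoux and Radjavi [6] showed that a space of square complex matrices whose closure is the full matrix space contains an invertible matrix. This is a special case of the rank equality in Theorem 3.3. Draisma [7] and Li and Qiao [16] studied the matrices that can be added to one fixed space without raising its rank, whereas our question is uniform in $B_0$, $U$ and $V$. Reißig [21] determined the maximum rank of block triangular Toeplitz matrices with a prescribed zero pattern and no constant part. Park and Sahai [19] studied time-invariant codes for time-invariant networks.

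The Armendariz condition for rings was introduced by Rege and Chhawchharia [20] and developed by Anderson and Camillo [2]. We are not aware of an earlier use of it in matrix completion.

## 2. Preliminaries.

This section introduces the two notions in our answers and the tools shared by our algorithms. "Polynomial time" means polynomially many field operations. Algorithms 1 and 2 also have polynomial bit complexity over finite fields and over $\mathbb Q$. Skew-symmetric matrices are understood to have zero diagonal.

### 2.1. Zero Pairs and Closure.

Let $\mathcal S\subseteq\mathbf F^{a\times b}$ be spanned by given matrices $S_1,\dots,S_n$, and put $m:=\max\{a,b\}$. We write

$$X(x):=x_1S_1+\cdots+x_nS_n,\qquad A(x):=B_0+X(x).$$

The largest rank of a matrix in $B_0+\mathcal S$ is denoted by $\operatorname{mrk}(B_0+\mathcal S)$. The *generic rank* is the rank of $A(x)$ over $\mathbf F(x)$. The two coincide if $|\mathbf F|>m$. For a vector $v$ over an extension field, $\mathcal Sv$ is the span of $S_1v,\dots,S_nv$ over that field. For a subspace $L$, we put $\mathcal SL:=\sum_{v\in L}\mathcal Sv$.

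A *zero pair* of $\mathcal S$ is a pair $(u,v)\in\mathbf F[t]^a\times\mathbf F[t]^b$ with $u^\top Sv=0$ for all $S\in\mathcal S$. The *closure* of $\mathcal S$ is

$$\overline{\mathcal S}:=\{B\in\mathbf F^{a\times b}:u^\top Bv=0\text{ for every zero pair }(u,v)\text{ of }\mathcal S\}.$$

Equivalently, $B\in\overline{\mathcal S}$ if and only if $Bv\in\mathcal Sv$ for all $v\in\mathbf F[t]^b$. If $\mathbf F$ is infinite, substituting values for $t$ shows that constant zero pairs suffice, so $\overline{\mathcal S}$ is the usual reflexive closure.

A zero pair $(u,v)$ of $\sum_iU_i\mathcal S_iV_i$ gives a zero pair $(U_i^\top u,V_iv)$ of each $\mathcal S_i$. Hence

$$\sum_iU_i\overline{\mathcal S_i}V_i\subseteq\overline{\textstyle\sum_iU_i\mathcal S_iV_i}.\tag{2.1}$$

### 2.2. Armendariz Spaces.

The space $\mathcal S$ is *Armendariz* if every zero pair $u=\sum_iu_it^i$, $v=\sum_jv_jt^j$ satisfies $u_i^\top Sv_j=0$ for all $i,j$ and all $S\in\mathcal S$.

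The span of a rank-one matrix $pq^\top$ is Armendariz, since $(u^\top p)(q^\top v)=0$ forces one factor to vanish. By the observation preceding (2.1), the space $\sum_iU_i\mathcal S_iV_i$ is Armendariz whenever every $\mathcal S_i$ is. In particular, spaces spanned by rank-one matrices are Armendariz. Since $\mathcal S$ and $\overline{\mathcal S}$ have the same zero pairs, one is Armendariz if and only if the other is.

The next lemma uses a substitution familiar from ring theory [2].

LEMMA 2.1. *Let $\mathcal S$ be Armendariz, let $v\in\mathbf F[z_1,\dots,z_k]^b$, and let $L\subseteq\mathbf F^b$ be the span of the coefficient vectors of $v$. Then $\mathcal Sv$ is the span of $\mathcal SL$ over $\mathbf F(z_1,\dots,z_k)$.*

*Proof.* Clearly $\mathcal Sv$ is contained in this span. Let $u$ be a polynomial vector orthogonal to $\mathcal Sv$. Substitute $z_i:=t^{D^{i-1}}$, where $D$ exceeds all degrees in $u$ and $v$. Distinct monomials remain distinct, so we obtain a zero pair with the same coefficient vectors. Hence $u$ is orthogonal to $\mathcal SL$. Such vectors $u$ span the orthogonal complement of $\mathcal Sv$, which proves the reverse inclusion. ∎

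### 2.3. States and Rounding.

We use the following standard way of reducing coefficients, as in [13].

LEMMA 2.2. *Let $\Omega\subseteq\mathbf F$ be a finite set, and let $g$ be a polynomial over $\mathbf F$ in $k$ variables, of degree less than $|\Omega|$ in each. Given a point over an extension field at which $g\ne0$, one can find a point of $\Omega^k$ at which $g\neq0$ with at most $k|\Omega|$ evaluations of $g$.*

*Proof.* Treat the coordinates one at a time. With the others fixed, $g$ is a nonzero univariate polynomial of degree less than $|\Omega|$, so some element of $\Omega$ is not a root. ∎

A *state* is a pair $(x,v)\in\mathbf F[t]^n\times\mathbf F[t]^b$ with $A(x)v=0$. Its *value* is

$$(\operatorname{rank}A(x),\ \dim\mathcal Sv),$$

computed over $\mathbf F(t)$. Values are compared lexicographically, and there are at most $(m+1)^2$ of them. A state is *constant* if it does not involve $t$.

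When $|\mathbf F|>m(m+1)$, we fix a set $\Omega\subseteq\mathbf F$ of $m(m+1)+1$ elements. Over $\mathbb Q$ we take $\Omega:=\{0,\dots,m(m+1)\}$.

LEMMA 2.3 (rounding). *If $|\mathbf F|>m(m+1)$, then from any state one can compute in polynomial time a constant state of at least the same value.*

*Proof.* Let $(x,v)$ have value $(r,p)$, and choose a nonsingular $r\times r$ submatrix $A(x)[I,J]$. Take indeterminates $\xi=(\xi_1,\dots,\xi_n)$ and $\eta=(\eta_j)_{j\notin J}$, and put $\Delta(\xi):=\det A(\xi)[I,J]$. Let $k(\xi,\eta)$ be the vector that is annihilated by the rows of $A(\xi)$ in $I$ and has $k_j=\Delta\eta_j$ for $j\notin J$. By Cramer's rule, its entries are polynomials, linear in $\eta$ and of degree at most $r$ in $\xi$.

At $\xi=x$ and $\eta=(v_j)_{j\notin J}$ we have $k=\Delta(x)v$. Hence some $p\times p$ minor $\mu(\xi,\eta)$ of $[S_1k\ \cdots\ S_nk]$ is nonzero at this point. The product $\Delta\mu$ has degree at most $m(m+1)$ in each variable, and it is evaluated by computing determinants. Lemma 2.2 gives a point $(x',y')$ with coordinates in $\Omega$ at which $\Delta\mu\ne0$.

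If $\operatorname{rank}A(x')>r$, return $(x',0)$. Otherwise the rows in $I$ span the row space of $A(x')$, and $(x',k(x',y'))$ is a state of value at least $(r,p)$. ∎

Over $\mathbb Q$, the bit size of the returned state is bounded by a polynomial in the size of $B_0,S_1,\dots,S_n$. Thus numbers do not grow from one iteration of our algorithms to the next.

### 2.4. Lifting Kernel Vectors.

Along a curve of constant rank, an approximate kernel vector can be corrected to an exact one.

LEMMA 2.4 (lifting). *Let $D\in\mathbf F[t]^{a\times b}$ satisfy $\operatorname{rank}D=\operatorname{rank}D(0)$. Suppose that $Dv=t^jw$ for polynomial vectors $v,w$ and some $j\ge1$. Then $w(0)\in\operatorname{im}D(0)$, and one can compute in polynomial time a vector $\tilde v\in\mathbf F[t]^b$ with $D\tilde v=0$ and $\tilde v\equiv v\pmod{t^j}$.*

*Proof.* Choose a largest nonsingular submatrix $D(0)[I,J]$, and put $\delta:=\det D[I,J]$. The columns in $J$ span $\operatorname{im}D$ over $\mathbf F(t)$, and $w\in\operatorname{im}D$. Hence $w=Dz$, where $z_J=D[I,J]^{-1}w_I$ and $z$ vanishes outside $J$. Since $\delta z$ is polynomial and $\delta(0)\neq0$, we have $w(0)=D(0)z(0)$. Take a polynomial $\delta'$ with $\delta\delta'\equiv1\pmod{t^j}$, and put $\tilde v:=\delta\delta'(v-t^jz)$. ∎

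REMARK 2.5. Suppose that $\mathbf F$ is finite and that the hypothesis of Theorem 3.3 or 4.3 on the matrices remains true over its finite extensions. We can then run the algorithm over an extension with more than $m(m+1)$ elements and apply Lemma 2.2 to a largest nonvanishing minor. A minor of $A(x)$ has degree at most $\operatorname{rank}S_i$ in $x_i$. So in this situation $|\mathbf F|>\max_i\operatorname{rank}S_i$ suffices for finding the completion.

## 3. Completion and Reflexive Closure.

In this section, we design the conversion algorithm and characterize lossless restrictions. We then apply the result to structured blocks and to network coding.

### 3.1. Converting a Completion.

Assume that $|\mathbf F|>m(m+1)$, and let $M\in B_0+\overline{\mathcal S}$. Let $(x,v)$ be a constant state such that $A:=A(x)$ has rank $r<\operatorname{rank}M$. We construct a state of larger value.

The direction $B:=M-A$ lies in $\overline{\mathcal S}$ and raises the rank, but it need not lie in $\mathcal S$. Our plan is to imitate it by a curve in $\mathcal S$. Either the imitation raises the rank, or its failure produces a kernel vector with a larger image under $\mathcal S$.

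Take a matrix $G$ with $AGA=A$, and define

$$K:=\ker A,\qquad K':=\{k\in K:B(GB)^jk\in\operatorname{im}A\text{ for }0\le j<b\}.$$

The next lemma is a form of [13, Lemma 12].

LEMMA 3.1. *The subspace $K'$ is properly contained in $K$.*

*Proof.* Suppose that $K'=K$. By the Cayley–Hamilton theorem, $B(GB)^jk\in\operatorname{im}A$ for all $k\in K$ and all $j\geq0$. Since $AG$ is the identity on $\operatorname{im}A$, the power series $\sum_{j\ge0}(-tGB)^jk$ is annihilated by $A+tB$. As $k$ runs over a basis of $K$, these series have independent constant terms, so they are independent. Hence $\operatorname{rank}(A+tB)\le r$. This contradicts $\operatorname{rank}(A+B)>r$. ∎

We may assume that $v\notin K'$. Indeed, if $v\in K'$, choose $k\in K\setminus K'$. The dimension of $\mathcal S(v+\tau k)$ is smaller than that of $\mathcal Sv$ for at most $m$ values of $\tau$. So we can replace $v$ by $v+\tau k$ for a suitable nonzero $\tau\in\Omega$, without lowering the value of the state.

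Let $\nu\geq1$ be the least integer such that $w:=B(-GB)^{\nu-1}v\notin\operatorname{im}A$. Then $\nu\le b$, and

$$\hat v:=\sum_{j<\nu}(-tGB)^jv\qquad\text{satisfies}\qquad(A+tB)\hat v=t^\nu w.\tag{3.1}$$

Put $p:=\dim\mathcal Sv$, and renumber the generators so that $S_1v,\dots,S_pv$ form a basis of $\mathcal Sv$. Let $N:=[S_1\hat v\ \cdots\ S_p\hat v]$, and choose a set $I$ of $p$ rows on which $N(0)$ is nonsingular. There is a unique vector $c\in\mathbf F[t]^p$ of degree less than $\nu$ such that

$$(B\hat v-Nc)_I\equiv0\pmod{t^\nu}.\tag{3.2}$$

Extend $c$ by zeros to length $n$, and put $C:=X(c)$ and $\hat x:=x+tc$. Then $A(\hat x)=A+tC$.

LEMMA 3.2. *If $\operatorname{rank}A(\hat x)=r$, then one can compute in polynomial time a state $(\hat x,\tilde v)$ with $\dim\mathcal S\tilde v>p$.*

*Proof.* Put $R:=(B-C)\hat v=B\hat v-Nc$. By (3.1),

$$A(\hat x)\hat v=t^\nu w-tR.\tag{3.3}$$

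If $R\equiv0\pmod{t^\nu}$, the right-hand side is $t^\nu$ times a polynomial vector with constant term $w$. Lemma 2.4 then gives $w\in\operatorname{im}A$, a contradiction. Therefore

$$R\equiv t^j\rho\pmod{t^{j+1}}$$

for some $j<\nu$ and some nonzero $\rho\in\mathbf F^a$. By (3.2) we have $\rho_I=0$. Since $N(0)$ is nonsingular on the rows $I$, the vector $\rho$ is not in the column space of $N(0)$.

By (3.3), $A(\hat x)\hat v\equiv0\pmod{t^{j+1}}$. Lemma 2.4 gives a state $(\hat x,\tilde v)$ with $\tilde v\equiv\hat v\pmod{t^{j+1}}$. Consider the polynomial vectors

$$S_1\tilde v,\ \dots,\ S_p\tilde v,\quad t^{-j}(B-C)\tilde v.$$

Their values at $t=0$ are the columns of $N(0)$ and $\rho$, so they are linearly independent over $\mathbf F(t)$. All of them lie in $\mathcal S\tilde v$, because $B\in\overline{\mathcal S}$ and $C$ is a combination of the $S_i$. Thus $\dim\mathcal S\tilde v\ge p+1$. ∎

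If instead $\operatorname{rank}A(\hat x)>r$, then $(\hat x,0)$ already has a larger value. The procedure is summarized in Algorithm 1.

**Algorithm 1** Converting $M\in B_0+\overline{\mathcal S}$ into a matrix in $B_0+\mathcal S$

```
Set (x, v) := (0, 0).
while rank A(x) < rank M do
    Compute K', and adjust v so that v is not in K'.
    Compute x̂ from (3.1) and (3.2).
    if rank A(x̂) > rank A(x) then set ṽ := 0
    else compute ṽ by Lemma 3.2.
    Round (x̂, ṽ) to a constant state (x, v) by Lemma 2.3.
end while
return A(x)
```

Every iteration raises the value, so there are at most $(m+1)^2$ iterations. Each consists of linear algebra on polynomial matrices of polynomially bounded degree. The algorithm needs no description of $\overline{\mathcal S}$. We have proved the following.

THEOREM 3.3. *Suppose that $|\mathbf F|>m(m+1)$. Given $M\in B_0+\overline{\mathcal S}$, a matrix in $B_0+\mathcal S$ of rank at least $\operatorname{rank}M$ can be found in deterministic polynomial time. In particular,*

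$$\operatorname{mrk}(B_0+\mathcal S)=\operatorname{mrk}(B_0+\overline{\mathcal S}).$$

### 3.2. Lossless Restrictions.

We can now answer the first question.

THEOREM 3.4. *Let $\mathbf F$ be infinite, and let $\mathcal S\subseteq\mathcal T\subseteq\mathbf F^{a\times b}$ be linear spaces. Then*

$$\operatorname{mrk}(B_0+U\mathcal SV)=\operatorname{mrk}(B_0+U\mathcal TV)$$

*holds for all matrices $B_0,U,V$ over $\mathbf F$ of compatible sizes if and only if $\mathcal T\subseteq\overline{\mathcal S}$.*

*Proof.* If $\mathcal T\subseteq\overline{\mathcal S}$, then $U\mathcal TV\subseteq\overline{U\mathcal SV}$ by (2.1), and Theorem 3.3 applies. Otherwise $\mathcal S$ has a constant zero pair $(u,v)$ with $u^\top\mathcal Tv\ne0$. The equality then fails for $B_0=0$, $U=u^\top$ and $V=v$. ∎

A block of quadratically many indeterminates can therefore be replaced by one with linearly many parameters, once and for all constant parts.

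COROLLARY 3.5. *Let $\mathbf F$ be infinite. Every space $\mathcal T\subseteq\mathbf F^{a\times b}$ has a lossless subspace of dimension at most $a+b-1$. If $\mathcal T$ consists of skew-symmetric matrices of order $a\geq2$, then dimension $2a-3$ suffices. Both bounds are best possible over algebraically closed fields.*

*Proof.* Regard matrices as bilinear forms on $\mathbb P^{a-1}\times\mathbb P^{b-1}$ over the algebraic closure of $\mathbf F$. Let $Y_0$ be the open set on which some member of $\mathcal T$ is nonzero.

Given a nonempty $Y_i\subseteq Y_0$, choose a point in each of its irreducible components. Since $\mathbf F$ is infinite, some $S_{i+1}\in\mathcal T$ vanishes at none of these points. Its zero set $Y_{i+1}$ in $Y_i$ has smaller dimension. After at most $a+b-1$ steps the set is empty, and the span $\mathcal S$ of the chosen matrices satisfies $\mathcal T\subseteq\overline{\mathcal S}$.

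For skew-symmetric matrices, the vanishing of $u^\top Sv$ depends only on the span of $u$ and $v$. So the same argument applies on the Grassmannian of planes, which has dimension $2a-4$.

Finally, let $\mathcal T$ be the space of all matrices, or of all skew-symmetric matrices. Any $d$ hyperplanes have a common point on a projective variety of dimension $d$, so fewer generators do not suffice. For the full matrix space, this count is due to Azoff [4]. ∎

### 3.3. Structured Blocks.

Corollary 3.5 does not construct the subspace explicitly. We give two explicit families, one for each of the cases treated in [22].

COROLLARY 3.6. *Let $|\mathbf F|>h$, and consider $B_0+\sum_iU_iX_iV_i$, where the $X_i$ are independent lower triangular blocks of order at most $h$. The maximum rank does not decrease if every $X_i$ is required to be Toeplitz. A max-rank Toeplitz completion can be found in deterministic polynomial time.*

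*Proof.* Let $v$ be a vector over any extension field, with first nonzero coordinate in position $j$. Its downward shifts span all vectors supported on positions $j,j+1,\dots$. Hence every lower triangular matrix lies in the closure of the lower triangular Toeplitz matrices, over every field.

Without the Toeplitz condition, each indeterminate has a coefficient matrix of rank at most one. We compute a max-rank completion $M$ by [22, Theorem 3.2] and convert it, using (2.1), Theorem 3.3 and Remark 2.5. ∎

The bound on the field size is sharp. If $|\mathbf F|=h$ and $B_0$ is the diagonal matrix listing all elements of $\mathbf F$, then $B_0+X$ is singular for every lower triangular Toeplitz matrix $X$.

For the second family, let $\mathbf F$ have characteristic zero. Let $\mathcal T_{h,c}$ be the space of skew-symmetric matrices of order $h$ whose $(i,j)$ entry vanishes for $i+j>c$. Let $\mathcal W_{h,c}$ be the subspace in which

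$$X_{ij}=(j-i)z_{i+j}\qquad(i+j\le c)$$

for scalars $z_3,z_4,\dots$. When $c=h+1$, every member with $z_{h+1}\ne0$ has rank at least $h-1$. Thus $\mathcal W_{h,h+1}$ is not spanned by matrices of rank two for $h\ge4$.

COROLLARY 3.7. *Let $\mathbf F$ have characteristic zero, and let $B_0$ be skew-symmetric. The maximum rank of $B_0+\sum_\ell U_\ell X_\ell U_\ell^\top$ is the same for $X_\ell\in\mathcal W_{h_\ell,c_\ell}$ as for $X_\ell\in\mathcal T_{h_\ell,c_\ell}$. A max-rank completion with $X_\ell\in\mathcal W_{h_\ell,c_\ell}$ can be found in deterministic polynomial time.*

*Proof.* We show that $\mathcal T_{h,c}\subseteq\overline{\mathcal W_{h,c}}$. Let $(u,v)$ be a zero pair of $\mathcal W_{h,c}$. If $u$ and $v$ are dependent over $\mathbf F(t)$, every skew-symmetric form vanishes on them.

Otherwise, after changing the basis of their span, we may assume that their first nonzero coordinates are in positions $\alpha<\beta$, respectively. If $\alpha+\beta\le c$, the coefficient of $z_{\alpha+\beta}$ in $u^\top Xv$ is $(\beta-\alpha)u_\alpha v_\beta\ne0$, a contradiction. Hence $\alpha+\beta>c$, and $u^\top\mathcal T_{h,c}v=0$.

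Since $\mathcal T_{h,c}$ has an explicit basis of rank-two skew-symmetric matrices, it remains to apply [22, Theorem 5.2], followed by (2.1) and Theorem 3.3. ∎

### 3.4. An Application to Network Coding.

We extend the multicast problem with linearly correlated sources [22] to $h$ time slots. Consider an acyclic network with a set $T$ of sinks and a message $z\in\mathbf F^d$. Each node $w$ observes the streams $Cz$, where $C$ runs over a given list $\mathcal C_w$ of $h\times d$ matrices. Each edge $e$ has a known channel matrix $H_e\in\mathbf F^{h\times h}$, which may describe delays, scheduled outages or time-varying gains. An edge $e$ leaving $w$ delivers

$$y_e=H_e\Big(\sum_{e'\text{ entering }w}X_{e',e}\,y_{e'}+\sum_{C\in\mathcal C_w}X_{C,e}\,Cz\Big)\in\mathbf F^h.$$

A *code* is a choice of the $h\times h$ matrices $X_{e',e}$ and $X_{C,e}$. It is *causal* if they are lower triangular, and *time-invariant* if they are also Toeplitz. It is *feasible* if every sink can recover $z$ from its incoming streams.

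THEOREM 3.8. *Suppose that $|\mathbf F|>h|T|$. If a feasible causal code exists, then a feasible time-invariant code exists and can be found in deterministic polynomial time.*

*Proof.* Write the equations as $y=Ky+Dz$. The matrix $I-K$ is nonsingular, since the network is acyclic. Let $P_s$ select the streams entering a sink $s$. This sink can recover $z$ if and only if

$$N_s:=\begin{bmatrix}I-K&-D\\P_s&0\end{bmatrix}$$

has full column rank.

Each $N_s$ has the form considered in Corollary 3.6. So for each $s$ we can find Toeplitz parameters $\zeta_s$ and a maximal minor $g_s$ of $N_s$ with $g_s(\zeta_s)\ne0$. Interpolate a polynomial curve $\zeta(t)$ through the $|T|$ points $\zeta_s$. The product $\prod_sg_s$ is nonzero at $\zeta(t)$ and has degree at most $h|T|$ in each parameter. Lemma 2.2 yields the desired code. ∎

## 4. Matrix Completion by Armendariz Spaces.

In this section, we determine the scope of the min-max theorem and give an algorithm for every space within that scope. We then relate the criterion to rational curves.

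### 4.1. A Min-Max Theorem.

A *cover* of $\mathcal S$ is a pair $(P,Q)$ of matrices over $\mathbf F$, with $a$ and $b$ rows respectively, such that $\mathcal S(\ker Q^\top)\subseteq\operatorname{im}P$. Given $B_0,U,V$, put $\tilde L:=\ker(Q^\top V)$. Then

$$\operatorname{rank}\begin{bmatrix}0&Q^\top V\\UP&B_0\end{bmatrix}=\operatorname{codim}\tilde L+\dim(\operatorname{im}UP+B_0\tilde L).\tag{4.1}$$

The matrix $B_0+UX(x)V$ maps $\tilde L$ into $\operatorname{im}UP+B_0\tilde L$, so (4.1) is an upper bound on its rank.

For the space of diagonal matrices, let $J$ be the support of $\ker Q^\top$. Then $\operatorname{im}P$ contains the unit vectors indexed by $J$, and $\operatorname{im}Q$ contains the remaining ones. So in this case the minimum of (4.1) over all covers is exactly (1.1).

The *noncommutative rank* of a matrix space $\mathcal A$ is $\min_L(\operatorname{codim}L+\dim\mathcal AL)$, where $L$ runs over the subspaces of its domain [8]. It is at least the generic rank.

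THEOREM 4.1. *For a space $\mathcal S\subseteq\mathbf F^{a\times b}$ over any field, the following are equivalent.*

*(i) The space $\mathcal S$ is Armendariz.*

*(ii) For all $k\ge0$ and all matrices $B_0,U,V$ over $\mathbf F(t_1,\dots,t_k)$ of compatible sizes, with $x$ a vector of new indeterminates,*

$$\operatorname{rank}(B_0+UX(x)V)=\min\left\{\operatorname{rank}\begin{bmatrix}0&Q^\top V\\UP&B_0\end{bmatrix}:(P,Q)\text{ is a cover of }\mathcal S\right\}.$$

*(iii) For all matrices $B_0,B_1,U,V$ over $\mathbf F$ of compatible sizes, the generic rank of $\langle B_0,B_1\rangle+U\mathcal SV$ equals its noncommutative rank.*

*Proof.* (i) ⇒ (ii). Put $A:=B_0+UX(x)V$, and let $K$ be its kernel over $\mathbf E:=\mathbf F(t_1,\dots,t_k,x)$. Let $L\subseteq\mathbf F^b$ be spanned by the coefficient vectors of all polynomial vectors in $VK$. Choose a cover with $\ker Q^\top=L$ and $\operatorname{im}P=\mathcal SL$. From now on we take spans over $\mathbf E$. We have $K\subseteq\tilde L$, and Lemma 2.1 gives $\mathcal S(VK)=\operatorname{im}P$.

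For $y\in K$, differentiate the equations $Ay=0$ and $Q^\top Vy=0$ with respect to $x_i$. This gives

$$A\,\frac{\partial y}{\partial x_i}=-US_iVy,\qquad\frac{\partial y}{\partial x_i}\in\tilde L.$$

Consequently $\operatorname{im}UP\subseteq A\tilde L$. The matrices $A$ and $B_0$ agree on $\tilde L$ modulo $\operatorname{im}UP$, so $A\tilde L=\operatorname{im}UP+B_0\tilde L$. Since $K\subseteq\tilde L$, the rank of $A$ is $\operatorname{codim}\tilde L+\dim A\tilde L$, which is (4.1).

(ii) ⇒ (iii). Put $\mathcal A:=\langle B_0,B_1\rangle+U\mathcal SV$. Its generic rank is $r:=\operatorname{rank}(B_0+tB_1+UX(x)V)$. Take a cover attaining the minimum in (ii). The spaces $\tilde L$ and $W:=\operatorname{im}UP$ are defined over $\mathbf F$. By (4.1),

$$r=\operatorname{codim}\tilde L+\dim W+r',$$

where $r'$ is the rank of the pencil $B_0+tB_1$ restricted to $\tilde L$ and taken modulo $W$.

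For pencils, the generic and noncommutative ranks agree, by the Kronecker canonical form; see also [3]. So some subspace $L'\subseteq\tilde L$ satisfies

$$r'=\dim\tilde L-\dim L'+\dim(W+B_0L'+B_1L')-\dim W.$$

Since $U\mathcal SVL'\subseteq W$, we obtain $r\ge\operatorname{codim}L'+\dim\mathcal AL'$, as required.

(iii) ⇒ (i). Suppose that a zero pair $u=\sum_{i=0}^du_it^i$, $v=\sum_{j=0}^dv_jt^j$ violates the Armendariz condition for some $S\in\mathcal S$. Then $u(\alpha)^\top Sv(\beta)\ne0$ for independent indeterminates $\alpha$ and $\beta$.

Put $z(t):=(1,t,\dots,t^d)^\top$. Let $Z(t)$ be the $d\times(d+1)$ matrix with rows $e_j^\top-te_{j-1}^\top$ for $1\le j\le d$. It has full row rank, and its kernel is spanned by $z(t)$. Define

$$H(X):=[u_0\ \cdots\ u_d]^\top X\,[v_0\ \cdots\ v_d],\qquad\Phi(t):=\begin{bmatrix}0&Z(t)^\top\\Z(t)&0\end{bmatrix},\qquad\Psi(X):=\begin{bmatrix}H(X)&0\\0&0\end{bmatrix}.$$

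Let $\mathcal A$ be spanned by the two coefficient matrices of $\Phi(t)$ and by $\Psi(\mathcal S)$. This is a space of square matrices of the form in (iii).

We have $z(t)^\top H(X(x))z(t)=u^\top X(x)v=0$. Hence $H(X(x))z(t)=-Z(t)^\top y$ for some $y$, and $(z(t),y)$ lies in the kernel of $\Phi(t)+\Psi(X(x))$. Thus the generic rank of $\mathcal A$ is not full.

By (iii), there is a subspace $L$ with $\dim\mathcal AL<\dim L$. Over $\mathbf F(\alpha,\beta)$, the matrix

$$\begin{bmatrix}\Phi(\alpha)&\Psi(S)\\\Psi(S)&\Phi(\beta)\end{bmatrix}$$

maps $L\oplus L$ into $\mathcal AL\oplus\mathcal AL$, so it has a nonzero kernel vector. Such a vector has the form $(\lambda z(\alpha),y,\lambda'z(\beta),y')$, where

$$Z(\alpha)^\top y+\lambda'H(S)z(\beta)=0,\qquad Z(\beta)^\top y'+\lambda H(S)z(\alpha)=0.$$

Multiplying these equations by $z(\alpha)^\top$ and $z(\beta)^\top$, respectively, gives

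$$\lambda'\,u(\alpha)^\top Sv(\beta)=0,\qquad\lambda\,u(\beta)^\top Sv(\alpha)=0.$$

Hence $\lambda=\lambda'=0$, and then $y=y'=0$. This is a contradiction. ∎

### 4.2. Finding a Completion.

Let $\mathcal S$ be Armendariz and $|\mathbf F|>m(m+1)$. Since $U\mathcal SV$ is again Armendariz, it suffices to treat $B_0+\mathcal S$. For a constant state $(x,v)$ with $A:=A(x)$, we define its *neighbors* to be the following states.

- For each $k$ in a fixed basis of $\ker A$, take $(x,v+tk)$.
- For each $i$ with $\operatorname{rank}(A+tS_i)>\operatorname{rank}A$, take $(x+te_i,0)$.
- For each remaining $i$, take $(x+te_i,\tilde v_i)$, where $\tilde v_i$ is defined as follows. Lemma 2.4, applied to $(A+tS_i)v=tS_iv$, shows that $Av_i=-S_iv$ for some constant vector $v_i$. Then $(A+tS_i)(v+tv_i)=t^2S_iv_i$. A second application gives a kernel vector $\tilde v_i\equiv v+tv_i\pmod{t^2}$ of $A+tS_i$.

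LEMMA 4.2. *If no neighbor has a larger value than $(x,v)$, then $L:=\ker A+\langle v_1,\dots,v_n\rangle$ satisfies*

$$\operatorname{rank}A=\operatorname{codim}L+\dim(\mathcal SL+B_0L).\tag{4.2}$$

*In particular, $A$ is a max-rank completion.*

*Proof.* There is no neighbor of the second kind, so every $v_i$ is defined. Put $W:=\mathcal Sv$. By Lemma 2.1,

$$\dim\mathcal S(v+tk)=\dim(W+\mathcal Sk),\qquad\dim\mathcal S\tilde v_i\ge\dim(W+\mathcal Sv_i).$$

Neither left-hand side exceeds $\dim W$, and hence $\mathcal SL=W$.

Also $AL=\langle S_1v,\dots,S_nv\rangle=W$, so $B_0L\subseteq AL+\mathcal SL=W$. Since $\ker A\subseteq L$, we have $\operatorname{rank}A=\operatorname{codim}L+\dim W$, which is (4.2). Every matrix in $B_0+\mathcal S$ maps $L$ into $W$, so none has a larger rank. ∎

**Algorithm 2** Computing a max-rank completion for an Armendariz space

```
Set (x, v) := (0, 0).
while some neighbor of (x, v) has a larger value do
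    Round that neighbor to a constant state (x, v) by Lemma 2.3.
end while
return A(x) and the subspace L of Lemma 4.2
```

There are at most $(m+1)^2$ iterations, each examining at most $m+n$ neighbors. This gives the following theorem.

THEOREM 4.3. *Let $\mathcal S$ be an Armendariz space given by any spanning set, and suppose that $|\mathbf F|>m(m+1)$. For every $B_0$, a max-rank completion in $B_0+\mathcal S$ and a subspace $L$ satisfying (4.2) can be found in deterministic polynomial time.*

Equality (4.2) can be checked directly, so the output can be certified without knowing that $\mathcal S$ is Armendariz. One further indeterminate with an arbitrary coefficient matrix can be handled by trying $m+1$ values for it.

### 4.3. Rational Curves.

Every space whose closure is spanned by rank-one matrices is Armendariz. The following construction gives examples of a different kind.

Let $Y\subseteq\mathbb P^{b-1}$ be the common zero set of quadratic forms $v^\top C_1v,\dots,v^\top C_sv$ over $\mathbf F$. Let $\mathcal S_Y$ be spanned by $C_1,\dots,C_s$ and all skew-symmetric matrices of order $b$.

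PROPOSITION 4.4. *The space $\mathcal S_Y$ is Armendariz if and only if every $\mathbf F(t)$-point of $Y$ is an $\mathbf F$-point.*

*Proof.* Nonzero polynomial vectors $u$ and $v$ form a zero pair exactly when they are proportional over $\mathbf F(t)$ and represent a point of $Y$.

If this point is represented by $v_0\in\mathbf F^b$, then all coefficient vectors of $u$ and $v$ are multiples of $v_0$. Since $v_0^\top\mathcal S_Yv_0=0$, the Armendariz condition holds for this pair.

If the point is not an $\mathbf F$-point, then $v$ has two independent coefficient vectors. Some skew-symmetric form is nonzero on them, so the zero pair $(v,v)$ violates the condition. ∎

For example, let $Y\subseteq\mathbb P^3$ be a smooth intersection of two quadrics over $\mathbb C$. This curve has genus one and receives no nonconstant map from $\mathbb P^1$. Hence $\mathcal S_Y$ is an eight-dimensional Armendariz space of $4\times4$ matrices.

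Even the closure of this space contains no rank-one matrix. Indeed, $pq^\top\in\overline{\mathcal S_Y}$ would imply $(p^\top v)(q^\top v)=0$ on $Y$, whereas $Y$ is irreducible and lies in no plane. So Theorem 4.3 applies to $\mathcal S_Y$, although Theorem 3.3 cannot reduce this space to the rank-one case. If $Y$ is a twisted cubic instead, the conditions of Theorem 4.1 fail.

The construction also shows that the criterion cannot be tested in general. We use a recent result of Bhargava and Burungale [5], which refines the negative solution of Hilbert's tenth problem over $\mathbb Q$ [18]: no algorithm decides whether a smooth projective geometrically integral variety over $\mathbb Q$ has a rational point. Only the next corollary depends on these preprints.

COROLLARY 4.5. *No algorithm decides whether a given matrix space over $\mathbb Q$ satisfies the conditions of Theorem 4.1.*

*Proof.* Given a projective variety $Z$ over $\mathbb Q$, use the Segre and Veronese embeddings to present $Y:=Z\times\mathbb P^1$ as a zero set of quadratic forms.

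A rational point $z$ of $Z$ gives the nonconstant $\mathbb Q(t)$-point $(z,t)$ of $Y$. Conversely, a $\mathbb Q(t)$-point of $Y$, written with coprime polynomial coordinates, specializes at $t=0$ to a rational point of $Y$ and hence of $Z$. By Proposition 4.4, the space $\mathcal S_Y$ is Armendariz exactly when $Z$ has no rational point. ∎
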